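\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\fat}{\mathtt{fat}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\hn}[1]{\|#1\|_{\mathrm H}}

\title{The Embedding Threshold for Margin Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods learn a class by representing it linearly in a space where margins guarantee generalization. Ashlagi, Livni, Moran and Waknine showed that some learnable classes have no such representation in any Banach space. Their example has sample complexity exponential in the inverse margin $1/\gamma$, and their argument requires a super-polynomial rate. We ask how easy a class must be before a representation is guaranteed.

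Our first result determines the threshold, which lies just below $1/\gamma$. Under a mild monotonicity assumption, a bound on the fat-shattering dimension forces every bounded convex symmetric class to embed into a learnable Banach space if and only if the bound is $O\bigl(1/(\gamma\log^{\alpha}(1/\gamma))\bigr)$ for some $\alpha>0$. In particular, some classes of dimension $o(1/\gamma)$ have no embedding.

We then allow an arbitrary loss in the margin. We construct a binary class of VC dimension at most $2$, whose symmetric convex hull has dimension $O(\gamma^{-1}\log^2(1/\gamma))$, and which has no positive margin in any learnable Banach space. The same obstruction occurs for combinations of distance functions in a metric space.
\end{abstract}

\section{Introduction}

Linear classification with margin $\gamma$ in a Hilbert space takes about $1/\gamma^2$ examples, whatever the dimension. In every Banach space where this task is learnable, the number of examples is polynomial in $1/\gamma$. Ashlagi, Livni, Moran and Waknine used this to prove that linear classification is not universal: there is a convex symmetric class that is learnable at every margin and embeds into no learnable Banach space \cite[Theorem 4.4]{ALMW}.

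Their example is a box
\[
\F=\{f:\mathbb N\to\R \;:\; |f(n)|\le a_n\text{ for all }n\},
\]
whose fat-shattering dimension at scale $\gamma$ is the number of $n$ with $a_n\ge\gamma$. For $a_n\approx1/\log n$ this is exponential in $1/\gamma$, which rules out an embedding. For boxes there is no other obstruction. If the dimension is polynomial, then $a\in\ell_p$ for some $2\le p<\infty$. Each $f\in\F$ is then a functional of norm at most $\|a\|_p$ on the learnable space $\ell_{p/(p-1)}$, and $f(n)$ is its value at the $n$-th basis vector. This suggests a general question.

\begin{center}
\textbf{Does a polynomial learning rate guarantee a linear representation?\\ If it does not, which rates do?}
\end{center}

We show that polynomial rates do not suffice, even when they are much smaller than the rate of Hilbert space. Theorem~\ref{thm:main} identifies the rates that do. For example, every bounded convex symmetric class obeying the first of the bounds
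\[
\fat_\gamma(\F)=O\Bigl(\frac1{\gamma\,\log^{0.01}(1/\gamma)}\Bigr),
\qquad
\fat_\gamma(\F)=O\Bigl(\frac1{\gamma\,\log\log(1/\gamma)}\Bigr)
\]
embeds into a learnable Banach space, while some class obeying the second does not.

\paragraph{An Obstruction Beyond Sample Complexity.}
In a learnable Banach space, averaging many vectors with random signs shrinks them by a constant factor. The results are again vectors of the space, so $k$ rounds of averaging shrink them exponentially in $k$. The fat-shattering dimension of a class only concerns signed averages of the original points. We construct classes in which it is very small, although repeated averaging shrinks only polynomially in $k$. A variant of the construction gives an obstruction at a single fixed margin (Theorem~\ref{thm:binary}), which also applies to the distance-based classes of \cite{ALMW} (Corollary~\ref{cor:metric}).

\section{Background \& Problem Setup}

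All Banach spaces are real, logarithms are natural unless marked otherwise, and asymptotic notation in $\gamma$ refers to $\gamma\to0$.

\paragraph{Margin classes.}
A finite set $S\subseteq\X$ is \textbf{$\gamma$-shattered} by $\F\subseteq\R^\X$ if there is $r:S\to\R$ such that for each $b\in\{\pm1\}^S$, some $f\in\F$ has $b(x)(f(x)-r(x))\ge\gamma$ on $S$. The supremum of $|S|$ over such sets is $\fat_\gamma(\F)$.

A \textbf{margin class} is a convex symmetric set $\F\subseteq[-1,1]^\X$. It $\gamma$-shatters $S$ exactly when $\F|_S\supseteq[-\gamma,\gamma]^S$. Learning it with margin $\gamma$, error $\varepsilon$ and confidence $1-\delta$ takes $\Theta((\fat_\gamma(\F)+\log(1/\delta))/\varepsilon)$ examples \cite[Proposition 2.1 and Corollary 2.2]{ALMW}.

A \textbf{rate} is a positive non-increasing function $\varphi$ on an interval $(0,\gamma_*]$ such that $\gamma\varphi(\gamma)$ is monotone.

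\paragraph{Banach spaces and embeddings.}
For a Banach space $\B$, let $L_\B$ be the dual unit ball, viewed as a margin class on the unit ball $\B_1$. The space is \textbf{learnable} if $\fat_\gamma(L_\B)<\infty$ for all $\gamma>0$.

Following \cite{ALMW}, an \textbf{embedding} of $\F$ into $\B$ consists of maps $\Phi:\X\to\B_1$ and $\Psi:\F\to L_\B$ and constants $c_1,c_2>0$ with
\[
c_1\Psi(f)(\Phi(x))\le f(x)\le c_2\Psi(f)(\Phi(x))\qquad\text{for all }f,x.
\]
We call $(\Phi,\Psi)$ a \textbf{polynomial reduction} if there are $c_0>0$ and $\kappa\ge1$ with
\[
\sign(f(x))\,\Psi(f)(\Phi(x))\ge c_0|f(x)|^\kappa\qquad\text{whenever }f(x)\ne0.
\]
Such a reduction turns margin $\gamma$ into margin $c_0\gamma^\kappa$. Every embedding is one, with $\kappa=1$.

\paragraph{The factorization norm.}
For a finite matrix $A$, let $\hn A$ be the least $K$ such that $A(y,x)=\langle u_y,v_x\rangle$ for Euclidean vectors with $\|u_y\|\le K$ and $\|v_x\|\le1$. This norm is often denoted $\gamma_2$. It does not increase when rows or columns are deleted or duplicated. The norm of a block-diagonal matrix is the largest norm of a block. If the entries lie in $[-1,1]$ and each row (or each column) has at most $d$ nonzero entries, then $\hn A\le\sqrt d$. We write $\hn\cdot^*$ for the dual norm under $\langle A,T\rangle=\operatorname{tr}(AT^\top)$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms.

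\paragraph{Known results.}
Apart from textbook tools, the proofs use the following four facts.

\begin{fact}[\cite{MP,Gurvits}]\label{f:type}
A learnable Banach space has nontrivial type. That is, there are $p\in(1,2]$ and $K$ such that $\E\|\sum_i\epsilon_iv_i\|^2\le K^2(\sum_i\|v_i\|^p)^{2/p}$ for all finite sequences $(v_i)$, where the $\epsilon_i$ are independent uniform signs.
\end{fact}

\begin{fact}[{\cite[Theorem 1.3]{RV}}]\label{f:entropy}
Suppose $\fat_{a\gamma}(\F)\le\frac12\fat_\gamma(\F)$ for some $a>1$ and all $\gamma>0$. For every finitely supported probability measure $\mu$, every subset of $\F$ that is $t$-separated in $L_2(\mu)$ has at most $\exp(C_a\fat_{ct}(\F))$ elements. Here $c>0$ is absolute and $C_a$ depends only on $a$.
\end{fact}

\begin{fact}[\cite{CP,Gluskin}]\label{f:volume}
The symmetric convex hull of $M\ge d$ points in the Euclidean unit ball of $\R^d$ has volume at most $\bigl(C\sqrt{\log(eM/d)}/d\bigr)^d$, where $C$ is absolute.
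\end{fact}

\begin{fact}[see \cite{PisierGT}]\label{f:dual}
If $\hn T^*\le\delta$, then $T=D_\nu^{1/2}T_0D_\mu^{1/2}$, where $T_0$ has operator norm at most $\delta$ and $D_\nu,D_\mu$ are diagonal matrices whose diagonals are probability vectors.
\end{fact}

\section{Related Work}

\subsection{Limits of Linear Representations}
Gurvits \cite{Gurvits} and Mendelson and Schechtman \cite{MS} related the learning rate of a Banach space to its type. The non-embedding theorem of \cite{ALMW} rests on this relation, and it is the result that we strengthen. The operator analogue of learnability at every margin goes back to Beauzamy \cite{Beauzamy}.

Classes of bounded VC dimension with no positive margin in \emph{Hilbert} space are well known \cite{BES}. Such examples need not obstruct other spaces. Thresholds, for instance, have no positive margin in Hilbert space, but are represented in the spaces of nontrivial type of Pisier and Xu \cite{PX}. Recently, Ivanov, Jung and Nasz\'odi \cite{IJN} bounded the dimension of distance-based classes in $L_p$ by linearizing them in spaces of nontrivial type. Corollary~\ref{cor:metric} gives a learnable distance class with no such linearization.

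\subsection{Repeated Averaging and Graph Lifts}
The closest precursor of our lower bounds is Lafforgue's work on expanders with respect to spaces of nontrivial type \cite{Lafforgue}. We take two devices from it: iterating a contraction through the layers of a fast Fourier transform, and splitting an average along the characters of a finite group. What we add is a way to keep the fat-shattering dimension nearly linear, by passing to graph lifts and averaging over a tower of them.

Local sparsity of random graphs is a familiar tool for separating local from global embeddability \cite{CMM}. Sparsity of small sets in towers of random lifts of growing degree is proved in \cite{Towers}. Lemma~\ref{lem:tower} is a statement of the same kind, with one fixed degree and the explicit bound on it that our threshold requires.

\subsection{Determinants and Interpolation}
Our upper bound controls a trace through the growth of a Fredholm determinant. This idea comes from Pisier's work on weak Hilbert spaces \cite{PisierWH}, and the complex-analytic step is the one behind Lindel\"of's theorem on entire functions. The Banach space is then built by the real interpolation method of Lions and Peetre \cite{LP}.

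\section{Main Results}

\subsection{Rates That Force an Embedding}

\begin{theorem}[The embedding threshold]\label{thm:main}
For every rate $\varphi$, the following are equivalent.
\begin{enumerate}
\item Every margin class with $\fat_\gamma(\F)=O(\varphi(\gamma))$ embeds into a learnable Banach space.
\item Every such class has a polynomial reduction to a learnable Banach space.
\item $\varphi(\gamma)=O\Bigl(\dfrac1{\gamma\log^\alpha(1/\gamma)}\Bigr)$ for some $\alpha>0$.
\end{enumerate}
If (3) holds with $\alpha>1$, the space in (1) can be taken to be a Hilbert space. If it holds with $\alpha\le1$, the space can be chosen with $\fat_\gamma(L_\B)=O(\gamma^{-p})$ for any prescribed $p>2/\alpha$.
\end{theorem}

The theorem lowers the rate of the counterexample in \cite{ALMW} from $e^{1/\gamma}$ to any rate that violates (3), and shows that no further improvement is possible.

For the embedding, we show that the hypothesis makes all determinants $\det(f_i(x_j))$ small. It follows that $\F$ can be approximated to within $\varepsilon$ by a kernel class of norm polynomial in $1/\varepsilon$. Interpolation combines these approximations into one exact representation. The details are in Section~\ref{sec:upper}.

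For the counterexample, we start with a network that performs $k$ rounds of signed averaging. In a suitable lift of the network, a small sample sees almost a forest, while a large sample sees a matrix of low rank. Only samples of intermediate size can be shattered with a large margin. We average over a tower of lifts, so that each sample size is intermediate for at most two of them. See Sections~\ref{sec:circuits} and~\ref{sec:lower}.

\subsection{Obstructions at a Fixed Margin}

The counterexamples above use margins tending to zero, as does the one in \cite{ALMW}. One might instead fix the margin, choose a space for that margin alone, and accept any positive margin in return. Even this can fail at a nearly linear rate.

\begin{theorem}[A VC class with no margin in any learnable space]\label{thm:binary}
There are a countable set $\X$ and a class $\HH\subseteq\{\pm1\}^\X$ with the following properties.
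\begin{enumerate}
\item The VC dimension of $\HH$ is at most $2$.
\item The symmetric convex hull $\F$ of $\HH$ satisfies $\fat_\gamma(\F)=O(\gamma^{-1}\log^2(1/\gamma))$.
\item For every learnable $\B$ and all maps $\Phi:\X\to\B_1$ and $\Psi:\HH\to L_\B$,
\[
\inf_{h\in\HH,\ x\in\X}h(x)\,\Psi(h)(\Phi(x))\le0.
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, the rate in (2) is optimal up to logarithmic factors. We do not know whether the factor $\log^2(1/\gamma)$ can be removed.

\paragraph{Distance Functions.}
For a bounded metric space $(\Z,d)$, let $\D_\Z$ be the class of functions $\sum_ia_id(z_i,\cdot)$ with $\sum_i|a_i|\le1$. The dichotomy of \cite[Theorem 4.1]{ALMW} identifies $1/3$ as the critical margin for learning $\D_\Z$ in all spaces of diameter at most $1$. Our obstruction occurs at this margin.

\begin{corollary}[A learnable distance class that is not linear]\label{cor:metric}
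There is a metric space $\Z$ of diameter $1$ with $\fat_\gamma(\D_\Z)=O(\gamma^{-1}\log^2(1/\gamma))$ and the following property. For no learnable $\B$ and no $\eta>0$ are there maps $\Phi:\Z\to\B_1$ and $\Psi:\D_\Z\to L_\B$ with $\sign(f(z))\Psi(f)(\Phi(z))\ge\eta$ whenever $|f(z)|\ge1/3$.
\end{corollary}

Both results are proved in Section~\ref{sec:binary}.

\section{Proofs}

\subsection{Proof of embeddability below the threshold}\label{sec:upper}

Fix $\alpha>0$, let $\psi(\gamma)=1/(\gamma\log^\alpha(e/\gamma))$, and let $\F$ be a margin class with $\fat_\gamma(\F)=O(\psi(\gamma))$. In this subsection, constants $C$ may depend on $\F$ and $\alpha$.

\begin{lemma}[Small determinants]\label{lem:det}
There is $C$ such that, with $\rho_n=C/(n\log^\alpha(en))$, all $f_1,\dots,f_n\in\F$ and $x_1,\dots,x_n\in\X$ satisfy $|\det(f_i(x_j))|\le n!\,\rho_n^n$.
\end{lemma}

\begin{proof}
Let $t_n=1/(n\log^\alpha(en))$. Add new points $z_1,z_2,\dots$ to the domain, and extend each $f\in\F$ in all ways subject to $|f(z_n)|\le t_n$. The new class has dimension $\fat_\gamma(\F)+|\{n:t_n\ge\gamma\}|$. This is within constant factors of $\psi(\gamma)$ on $(0,1]$, and it is zero for $\gamma>1$. Since $\psi(a\gamma)/\psi(\gamma)\le(1+\log a)^\alpha/a$ for $1<a\le1/\gamma$, Fact~\ref{f:entropy} applies to the new class with a large enough $a$.

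We may assume that the $x_j$ are distinct. Take $\mu$ uniform on $S=\{x_1,\dots,x_n\}$ and $t=t_n$. As $\psi(t_n)\le n$, the set $\F|_S\subseteq\R^n$ is covered by $e^{Cn}$ Euclidean balls of radius $t_n\sqrt n$. Its volume is therefore at most $(Ct_n)^n$. It contains the symmetric convex hull of the $f_i|_S$, whose volume is $2^n|\det(f_i(x_j))|/n!$.
\end{proof}

\begin{lemma}[Approximation by kernels]\label{lem:approx}
If $\alpha>1$, then $\F$ embeds into a Hilbert space. If $\alpha<1$, then for every $t\ge1$ there are maps $u$ on $\F$ and $v$ on $\X$, with values in a Hilbert space, such that for all $f$ and $x$,
\[
\|u(f)\|\le1,\qquad\|v(x)\|\le Ct^{1-\alpha},\qquad|f(x)-\langle u(f),v(x)\rangle|\le Ct^{-\alpha}.
\]
\end{lemma}

\begin{proof}
By compactness of bounded Gram matrices in the product topology, it suffices to treat a finite matrix $A=(f(x))_{f,x}$, with constants independent of the chosen rows and columns.

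\emph{Eigenvalues.} Let $\hn T^*\le\delta$, and let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $AT^\top$ in order of decreasing modulus. By Fact~\ref{f:dual}, they are the eigenvalues of $A_0T_0^\top$, where $A_0=D_\nu^{1/2}AD_\mu^{1/2}$. By Cauchy--Binet and Lemma~\ref{lem:det}, the singular values $s_1\ge s_2\ge\cdots$ of $A_0$ satisfy
\[
(s_1\cdots s_n)^2\le\sum_{|I|=|J|=n}(\det A_{IJ})^2\prod_{f\in I}\nu_f\prod_{x\in J}\mu_x\le\frac{(n!\rho_n^n)^2}{(n!)^2}=\rho_n^{2n}.
\]
Weyl's inequality gives $|\lambda_1\cdots\lambda_n|\le\delta^ns_1\cdots s_n$, and hence
\begin{equation}\label{eq:eig}
|\lambda_n|\le\delta\rho_n.
\end{equation}
Since $\langle A,T\rangle=\sum_n\lambda_n$, duality gives $\hn A\le\sum_{n\ge1}\rho_n$. The sum is finite when $\alpha>1$, which settles that case.

\emph{Growth of the determinant.} Now let $\alpha<1$, $\delta=1/t$ and $\|T\|_1\le1$. Consider
\[
P(z)=\det(I+zAT^\top)=\prod_n(1+\lambda_nz).
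\]
The coefficient of $z^n$ is $\sum_{|I|=|J|=n}\det A_{IJ}\det T_{IJ}$. Expanding the determinants shows that $\sum_{I,J}|\det T_{IJ}|\le\|T\|_1^n/n!$, so this coefficient has modulus at most $\rho_n^n$. For $r\ge e$ we obtain
\[
\max_{|z|=r}|P(z)|\le1+\sum_{n\ge1}(r\rho_n)^n\le\exp(Cr/\log^\alpha r).
\]
Indeed, each term with $n\ge\sqrt r$ is at most $(Cr/\log^\alpha r)^n/n!$, and the other terms total at most $(1+\sqrt r)(Cr)^{\sqrt r}$. Since $P(0)=1$, the mean of $\log|P|$ on the circle $|z|=r$ is nonnegative. Therefore
\begin{equation}\label{eq:growth}
\int_0^{2\pi}\bigl|\log|P(re^{i\omega})|\bigr|\,d\omega\le Cr/\log^\alpha r.
\end{equation}

\emph{The trace.} The power series of the logarithm gives
\[
\frac1\pi\int_0^{2\pi}\log|1+\zeta e^{i\omega}|\,e^{-i\omega}\,d\omega=
\begin{cases}\zeta&|\zeta|\le1,\\ 1/\bar\zeta&|\zeta|>1.\end{cases}
\]
Sum this over $\zeta=r\lambda_n$, and note that $|\zeta-1/\bar\zeta|\le|\zeta|$ when $|\zeta|>1$. By \eqref{eq:growth} and then \eqref{eq:eig},
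\[
|\langle A,T\rangle|\le\frac C{\log^\alpha r}+\sum_{|\lambda_n|>1/r}|\lambda_n|
\le\frac C{\log^\alpha r}+\frac1t\sum_{n\le Cr}\rho_n
\le\frac C{\log^\alpha r}+\frac{C\log^{1-\alpha}r}t.
\]
For $r=e^t$ this is at most $Ct^{-\alpha}$. Finally, by duality,
\[
\min_Q\bigl(\|A-Q\|_\infty+\hn Q/t\bigr)=\max\{\langle A,T\rangle:\|T\|_1\le1,\ \hn T^*\le1/t\}\le Ct^{-\alpha}.
\]
A factorization of the minimizing $Q$ gives $u$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, $(3)\Rightarrow(1)\Rightarrow(2)$]
The second implication is immediate, and Lemma~\ref{lem:approx} covers $\alpha>1$. Since $\alpha$ may be decreased, it remains to fix $0<\theta<\alpha<1$ and embed $\F$ into a space with $\fat_\gamma(L_\B)=O(\gamma^{-2/\theta})$.

For $i\ge1$, apply Lemma~\ref{lem:approx} with $t=2^i$ to get maps $u_i,v_i$ into a Hilbert space $H_i$. Let $H=\bigoplus_iH_i$ and $u(f)=(u_i(f)/(2i))_i$, so that $\|u(f)\|\le1$. Each $h\in H$ defines $\hat h\in\ell_\infty(\F)$ by $\hat h(f)=\langle u(f),h\rangle$. For $g\in\ell_\infty(\F)$ put
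\begin{equation}\label{eq:norm}
\|g\|_\B^2=\inf_{(h_i)\subseteq H}\ \sum_{i\in\mathbb Z}\Bigl(4^{\theta i}\|g-\hat h_i\|_\infty^2+4^{(\theta-1)i}\|h_i\|^2\Bigr).
\end{equation}
The term $i=0$ shows that $\|g\|_\infty\le\sqrt2\|g\|_\B$. Thus \eqref{eq:norm} is a norm on the subspace where it is finite. Let $\B$ be the completion. Evaluation at any $f\in\F$ is a functional on $\B$ of norm at most $\sqrt2$.

For $x\in\X$ let $g_x(f)=f(x)$. Choosing $h_i=0$ for $i\le0$ and $h_i=2i\,v_i(x)\in H_i$ for $i\ge1$ gives
\[
\|g_x\|_\B^2\le\sum_{i\le0}4^{\theta i}+C\sum_{i\ge1}i^24^{(\theta-\alpha)i},
\]
a finite bound independent of $x$. After normalization, $x\mapsto g_x$ and the evaluation functionals form an embedding with $c_1=c_2$.

To see that $\B$ is learnable, take $g_1,\dots,g_n$ with sequences $(h_i^l)_i$ for which the sums in \eqref{eq:norm} are less than $1$. Choose an integer $r$ with $n\le4^r<4n$. For $\sum_l\epsilon_lg_l$, use the sequence $h_i=\sum_l\epsilon_lh^l_{i+r}$. Apply the triangle and Cauchy--Schwarz inequalities to the first term of \eqref{eq:norm}, and orthogonality of the signs to the second. This gives
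\[
\E\Bigl\|\sum_l\epsilon_lg_l\Bigr\|_\B^2\le4^{-\theta r}n^2+4^{(1-\theta)r}n\le5n^{2-\theta}.
\]
By density the bound holds for all $g_l\in\B_1$. If these points are $\gamma$-shattered, every signed sum has norm at least $\gamma n$. Hence $n\le(5/\gamma^2)^{1/\theta}$.
\end{proof}

\subsection{Averaging circuits and a shattering estimate}\label{sec:circuits}

For a graph $G$, let $|G|$ be its number of vertices. An \emph{$R$-lift} of $G$ replaces each vertex by a fiber of $R$ vertices, and each edge by a perfect matching between the corresponding fibers. Directions and labels are inherited.

The \emph{$(m,q,k)$-butterfly} is a directed graph with two kinds of vertices. For $0\le t\le k$, the \emph{wires} of layer $t$ are the words in $[q]^t\times[m]^{k-t}$. For $1\le t\le k$, the \emph{gates} of layer $t$ are the words in $[q]^{t-1}\times\{*\}\times[m]^{k-t}$. For each $i\in[m]$, such a gate has an incoming edge labeled $i$, from the wire of layer $t-1$ obtained by replacing $*$ with $i$. For each $w\in[q]$, it has an outgoing edge labeled $w$, to the wire of layer $t$ obtained by replacing $*$ with $w$.

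An \emph{$(m,q,k)$-circuit} is a finite lift of this graph. Its wires of layers $0$ and $k$ are its \emph{sources} and \emph{sinks}. Write $x\to y$ if there is a directed path, possibly trivial, from $x$ to $y$. Such a path is unique in the butterfly, and hence in every circuit. If the butterfly has $\Delta$ vertices, each vertex of a circuit reaches at most $\Delta$ vertices and is reached from at most $\Delta$. Each sink $y$ is reached from exactly $m^k$ sources, and $\E_{x\to y}$ denotes the average over them.

Let $\sigma\in\{\pm1\}^{m\times q}$. For wires $x\to y$, let $\sigma[x,y]$ be the product of $\sigma(i,w)$ over the gates on the path, where $i$ and $w$ label the entering and leaving edges. Put $\sigma[x,y]=0$ if $x\not\to y$. Call $\sigma$ \emph{balanced} if each vector of $\{\pm1\}^m$ occurs at most $2q2^{-m}$ times among its columns.

\begin{lemma}[Repeated averaging]\label{lem:contract}
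For every learnable $\B$ there is $m_0$ with the following property. For $m\ge m_0$, every $(m,q,k)$-circuit, every balanced $\sigma$, and every map $\Phi$ from the sources to $\B_1$,
\[
\E_y\bigl\|\E_{x\to y}\,\sigma[x,y]\Phi(x)\bigr\|\le2^{-k},
\]
where $y$ is a uniformly random sink.
\end{lemma}

\begin{proof}
By balance, Fact~\ref{f:type} and H\"older's inequality,
\[
\frac1q\sum_w\Bigl\|\frac1m\sum_i\sigma(i,w)v_i\Bigr\|^2\le2K^2m^{2/p-2}\cdot\frac1m\sum_i\|v_i\|^2.
\]
Choose $m_0$ so that $2K^2m_0^{2/p-2}\le1/4$. Place $\Phi(x)$ on each source $x$, and let a gate with inputs $v_i$ place $\frac1m\sum_i\sigma(i,w)v_i$ on its output $w$. The gates of layer $t$ partition the wires of layer $t-1$, and also those of layer $t$. So the mean squared norm drops by a factor of at least $4$ in each layer. The vector placed on a sink $y$ is $\E_{x\to y}\sigma[x,y]\Phi(x)$.
\end{proof}

The next lemma supplies the dimension bounds for all our counterexamples.

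\begin{lemma}[Shattering estimate]\label{lem:shatter}
Let $A=P+Q$ have $n$ columns and at most $M$ distinct rows, where $M\ge n$ and $\operatorname{rank}P\le n/2$. If the symmetric convex hull of the rows of $A$ contains $[-\gamma,\gamma]^n$, then
\[
\gamma n\le C\hn Q\sqrt{\log(eM/n)}
\]
for an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $Q(y,x)=\langle u_y,v_x\rangle$ with $\|u_y\|\le\hn Q$ and $\|v_x\|\le1$. The map $V\lambda=\sum_x\lambda_xv_x$ has Hilbert--Schmidt norm at most $\sqrt n$, so at most $n/4$ of its singular values exceed $2$. Hence there is a subspace $\Lambda\subseteq\ker P$ of dimension $d\ge n/4$ on which $V$ has norm at most $2$. The orthogonal projection of each row of $A$ onto $\Lambda$ has length at most $2\hn Q$.

Let the rows of a matrix $O$ be an orthonormal basis of $\Lambda$. By the volume formula for zonotopes and Cauchy--Binet, the projection of $[-\gamma,\gamma]^n$ has volume
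\[
(2\gamma)^d\sum_{|J|=d}|\det O_J|\ge(2\gamma)^d\sum_{|J|=d}(\det O_J)^2=(2\gamma)^d.
\]
Comparing this with Fact~\ref{f:volume} proves the lemma.
\end{proof}

\subsection{Proof of non-embeddability above the threshold}\label{sec:lower}

For a vertex set $U$, let $e(U)$ be the number of edges it spans, ignoring directions.

\begin{lemma}[A sparse tower]\label{lem:tower}
Let $G_0$ be a simple graph on $\Delta$ vertices, let $L\ge1$ be an integer, and let $0<\eta\le1$. There are an integer $R\ge4\Delta$ with $\log R=O(\Delta L^3/\eta^2)$ and graphs $G_1,\dots,G_L$, each an $R$-lift of its predecessor, such that
\[
e(U)\le(1+\eta)|U|\qquad\text{whenever }U\subseteq V(G_j)\text{ and }|U|\le|G_{j-1}|.
\]
\end{lemma}

\begin{proof}
Set $\tau=\eta/L$, $a=(\Delta+6)/\tau$ and $R=\lceil e^{3La/\tau}\rceil$.

\emph{Choosing one lift.} Suppose $G_{j-1}$ has been chosen, let $N=|G_{j-1}|$, and lift it using independent uniform matchings. For a set $U$ of $v\ge1$ vertices of the lift, let $h_u$ be the number of its vertices over $u\in V(G_{j-1})$. Give each of them the weight $\omega(z)=\log(R/h_u)\ge0$, and put
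\[
J(U)=\sum_{\text{edges }zz'\text{ in }U}\max\{\omega(z),\omega(z')\}-\sum_{z\in U}\omega(z).
\]
Consider an edge $uu'$ of $G_{j-1}$ with $1\le h_u\le h_{u'}$. The number $Y$ of edges of $U$ above it satisfies $\Pr[Y=i]\le\binom{h_{u'}}i(h_u/R)^i$, so $\E(R/h_u)^Y\le2^{h_{u'}}$. All degrees are at most $\Delta$, so independence gives
\[
\sum_{|U|=v}\E e^{J(U)}\le2^{\Delta v}\sum_{\sum_uh_u=v}\ \prod_u\binom R{h_u}\Bigl(\frac{h_u}R\Bigr)^{h_u}
\le2^{\Delta v}\binom{N+v}ve^v\le\bigl(2^\Delta e^2(1+N/v)\bigr)^v.
\]
By Markov's inequality and $\sum_{v\ge1}3^{-v}<1$, we can choose the lift $G_j$ so that every nonempty $U$ satisfies
\begin{equation}\label{eq:J}
J(U)\le v\bigl(\Delta+4+\log(1+N/v)\bigr),\qquad v=|U|.
\end{equation}

\emph{Induction.} Write $\ex(U)=e(U)-|U|$. We claim that
\begin{equation}\label{eq:sparse}
\ex(U)\le j\tau|U|\qquad\text{whenever }U\subseteq V(G_j)\text{ and }|U|\le e^{-(j+1)a}|G_j|.
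\end{equation}
This implies the lemma, because $R\ge e^{(L+1)a}$. For $j=0$ only the empty set qualifies. Assume the claim for $j-1$, and put $\delta=e^{-ja}$. If $U\subseteq V(G_j)$ lies over at most $\delta N$ vertices, then
\begin{equation}\label{eq:inherit}
e(U)\le\sum_{\text{edges }uu'}\min\{h_u,h_{u'}\}=\sum_{i\ge1}e(\{u:h_u\ge i\})\le(1+(j-1)\tau)|U|.
\end{equation}

Suppose $U$ is a smallest counterexample to \eqref{eq:sparse}. By \eqref{eq:inherit}, its size satisfies $\delta N<v\le e^{-a}\delta RN$. With $U_t=\{z\in U:\omega(z)\le t\}$ we have
\[
J(U)=\int_0^\infty\bigl(\ex(U)-\ex(U_t)\bigr)\,dt.
\]
The integrand is nonnegative by minimality. The set $U_t$ lies over at most $ve^t/R$ vertices. So for $t\le t_0:=\log(\delta RN/v)$, inequality \eqref{eq:inherit} applies to $U_t$, and the integrand is at least $\tau v$. By \eqref{eq:J},
\[
\tau t_0\le\Delta+4+\log(1+N/v).
\]
If $v\ge N$, the left side is at least $\tau a=\Delta+6$, a contradiction. If $v<N$, the left side is at least $\tau(\log R-La)\ge2La$, while the right side is at most $\Delta+5+La<2La$. This proves \eqref{eq:sparse}.
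\end{proof}

For the rest of this subsection, $q=2^m$ and the columns of $\sigma$ are all the vectors of $\{\pm1\}^m$. In particular, $\sigma$ is balanced.

\begin{prop}[The building block]\label{prop:block}
For every $m\ge2$ there is $c\ge1$ such that the following holds for all $k\ge1$. There are an $(m,2^m,k)$-circuit and a margin class $\F_{m,k}$ on its sources such that:
\begin{enumerate}
\item for each sink $y$, some $f_y\in\F_{m,k}$ has $f_y(x)=\sigma[x,y]$ for all sources $x\to y$;
\item $\fat_\gamma(\F_{m,k})\le\min\{ck^2/\gamma,\ \exp(e^{ck})\}$ for all $\gamma>0$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $G_0$ be the butterfly, which has $\Delta\le(2k+1)2^{mk}$ vertices. Apply Lemma~\ref{lem:tower} with $L=\Delta$ and $\eta=1/(4\Delta^3)$, and let $p_j:G_L\to G_j$ be the projections. For sinks $y$ and sources $x$ of $G_L$ define
\[
A_j(y,x)=\sigma[p_jx,p_jy],\qquad A=\frac1L\sum_{j=1}^LA_j.
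\]
Let $\F_{m,k}$ be the symmetric convex hull of the rows $f_y=A(y,\cdot)$. A path projects to a path with the same labels, which gives (1). Also $\log|G_L|=O(\Delta^{11})$, which gives the second bound in (2).

For the first bound, let $S$ be a $\gamma$-shattered set of $n$ sources, and restrict all matrices to the columns in $S$. Let $W_j$ be the subgraph of $G_j$ induced on the vertices reachable from $p_jS$. Then $|W_j|\le n\Delta$.

\emph{Counting rows.} Suppose $j$ is the last level at which the row $A_j(y,\cdot)$ is nonzero. Then $p_jy\in W_j$, and the pair $(j,p_jy)$ determines the row $A(y,\cdot)$. So $A$ has at most $1+Ln\Delta\le2n\Delta^2$ distinct rows.

\emph{Coarse levels: $|G_j|\le n/4$.} The sum of these $A_j$ depends on $x$ only through its projection to the last coarse level. It therefore has rank at most $n/4$.

\emph{Intermediate levels: $n/4<|G_j|<n\Delta R$.} There are at most two of these, since $R\ge4\Delta$. Each source of $G_j$ reaches at most $\Delta$ sinks, so $\hn{A_j}\le\sqrt\Delta$. Together they contribute a matrix of norm at most $2\sqrt\Delta/L\le2$ to $A$.

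\emph{Fine levels: $|G_{j-1}|\ge n\Delta$.} Lemma~\ref{lem:tower} applies to each component of $W_j$. After deleting at most $\eta n\Delta$ edges, every component has at most one cycle. We can then assign each remaining edge to one of its endpoints, its \emph{owner}, so that no vertex owns two edges.

Call a source in $p_jS$ \emph{bad} if some directed path from it uses a deleted edge, and \emph{good} otherwise. There are at most $\eta n\Delta^2=n/(4L)$ bad sources. So the columns of $A_j$ lying over them form a matrix of rank at most $n/(4L)$.

For a good source $x$ and a sink $y$ of $G_j$, define vectors indexed by the wires $z$ of $G_j$ as follows, with all other coordinates zero:
\begin{itemize}
\item $v_x(z)=\sigma[x,z]$ if $x\to z$ and every edge of this path, except possibly the last, is owned by its tail;
\item $u_y(z)=\sigma[z,y]$ if $z\to y$ and every edge of this path is owned by its head.
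\end{itemize}
Since each vertex owns at most one edge, $v_x$ has at most $1+k2^m$ nonzero coordinates, and $u_y$ has at most $k+1$.

We claim that $\langle u_y,v_x\rangle=\sigma[x,y]$. Only wires with $x\to z\to y$ can contribute, so both sides vanish if $x\not\to y$. On a path $x\to y$, an edge owned by its head cannot be followed by one owned by its tail. So for some $r$, the first $r$ edges are owned by their tails and the others by their heads. The wire reached after $2t$ edges contributes exactly when $r\le2t\le r+1$. There is one such $t$, and its contribution is $\sigma[x,y]$. This proves the claim. Thus the good columns of $A_j$ form a matrix of norm at most $2^m(k+1)$.

Adding over all levels, we get $A=P+Q$ with $\operatorname{rank}P\le n/2$ and $\hn Q\le2^m(k+1)+2$. By Lemma~\ref{lem:shatter},
\[
\gamma n\le C\bigl(2^m(k+1)+2\bigr)\sqrt{\log(2e\Delta^2)}\le ck^2.\qedhere
\]
\end{proof}

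\begin{proof}[Proof of Theorem~\ref{thm:main}, $(2)\Rightarrow(3)$]
Suppose (3) fails. If $\gamma\varphi(\gamma)$ is non-increasing, then $\varphi(\gamma)=\Omega(1/\gamma)$, and it suffices to treat the rate $1/\gamma$. So we may assume that $\gamma\varphi(\gamma)$ is non-decreasing.

Fix $m\ge2$, take $c$ from Proposition~\ref{prop:block}, and let $\alpha=1/(2mc)$. Since (3) fails, there are arbitrarily large $\ell$ such that $\gamma_0=e^{-\ell}$ satisfies $\gamma_0\varphi(\gamma_0)\ge\ell^{-\alpha}$. For such an $\ell$ put
\[
k=\Bigl\lfloor\frac{\log(\ell/2)}c\Bigr\rfloor,\qquad\F_m=e^{-k/m}\F_{m,k}.
\]
Then $e^{ck}\le\ell/2$ and $\ell^\alpha\le2e^{(k+1)/(2m)}$. For $\gamma_0\le\gamma\le\gamma_*$ we have $\gamma\varphi(\gamma)\ge\ell^{-\alpha}$, so
\[
\fat_\gamma(\F_m)\le ck^2e^{-k/m}/\gamma\le2ck^2e^{-(k-1)/(2m)}\,\varphi(\gamma).
\]
For $\gamma<\gamma_0$ we have $\varphi(\gamma)\ge e^\ell\ell^{-\alpha}$, so
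\[
\fat_\gamma(\F_m)\le e^{\ell/2}\le\ell^\alpha e^{-\ell/2}\,\varphi(\gamma).
\]
Choose $\ell$ so large that $k=k_m\ge m$ and $\fat_\gamma(\F_m)\le2^{-m}\varphi(\gamma)$ for all $\gamma\le\gamma_*$.

Place the classes $\F_m$ on disjoint domains, extend their functions by zero, and let $\F$ be the convex hull of their union. This is a margin class, and its restriction to the $m$-th domain is $\F_m$. Hence $\fat_\gamma(\F)\le\sum_m\fat_\gamma(\F_m)\le\varphi(\gamma)$.

Suppose $(\Phi,\Psi)$ is a polynomial reduction of $\F$ to a learnable space. For $m\ge m_0$, Lemma~\ref{lem:contract} gives a sink $y$ of the $m$-th circuit with $\|\E_{x\to y}\sigma[x,y]\Phi(x)\|\le2^{-k_m}$. Applying the functional $\Psi(e^{-k_m/m}f_y)$ to this vector yields
\[
c_0e^{-\kappa k_m/m}\le2^{-k_m}.
\]
Since $k_m\ge m$, this is false for large $m$. So (2) fails.
\end{proof}

\subsection{Proofs of the fixed-margin results}\label{sec:binary}

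\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\emph{Construction.} Fix $m\ge4$. We choose $q$, $r$ and elements $s(i,w)$ of $\Gamma=\mathbb F_2^r$, for $(i,w)\in[m]\times[q]$, such that:
\begin{itemize}
\item[(a)] the sum of $s(i,w)$ over any nonempty set of at most $m$ pairs is nonzero;
\item[(b)] for every nontrivial character $\chi:\Gamma\to\{\pm1\}$, the matrix $\chi\circ s$ is balanced.
\end{itemize}
To do so, let $r=\lceil m\log_2(mq)\rceil+1$ and choose the elements independently and uniformly. Then (a) fails with probability at most $(mq)^m2^{-r}\le1/2$. By Chernoff's bound, (b) fails with probability at most $2^{r+m}\exp(-q2^{-m}/3)$, which is less than $1/2$ for large $q$.

Let $k=r+m$, and let $\Delta$ be the size of the $(m,q,k)$-butterfly. Every finite graph has finite lifts of arbitrarily large girth, by residual finiteness of free groups. Take an $(m,q,k)$-circuit of girth greater than $\max\{8k,\Delta2^{m^k}\}$. For wires $x\to y$, let $s[x,y]$ be the sum of $s(i,w)$ over the gates on the path.

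The points of the domain are the pairs $(x,a)$, where $x$ is a source and $a\in\Gamma$. For each sink $y$ and each $b\in\Gamma$, define a concept by
\[
h_{y,b}(x,a)=+1\iff x\to y\ \text{ and }\ a+b=s[x,y].
\]
Let $\X$ be the disjoint union of these domains over $m\ge4$. Let $\HH$ consist of all these concepts, extended by $-1$.

\emph{Proof of (3).} Suppose the infimum is $\eta>0$, and consider the $m$-th circuit for $m\ge m_0$. Put $\Phi_\chi(x)=\E_a\chi(a)\Phi(x,a)\in\B_1$. By Fourier inversion, the average of $\Phi$ over the positive points of $h_{y,b}$ is
\[
\beta(y,b)=\E_{x\to y}\Phi(x,b+s[x,y])=\sum_\chi\chi(b)\,\E_{x\to y}\chi(s[x,y])\Phi_\chi(x).
\]
Fix $b\ne0$. The trivial character cancels in $\beta(y,0)-\beta(y,b)$, so (b) and Lemma~\ref{lem:contract} give
\[
\E_y\|\beta(y,0)-\beta(y,b)\|\le2\cdot2^r\cdot2^{-k}=2^{1-m}.
\]
Every positive point of $h_{y,b}$ is negative for $h_{y,0}$. Applying $\Psi(h_{y,0})$ therefore shows that each of these norms is at least $2\eta$. This is a contradiction for large $m$.

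\emph{Proof of (1).} Suppose $h_{y,b}$ is positive on three distinct points $(x_l,a_l)$, $l=1,2,3$. The sources $x_l$ are then distinct. Any two of the paths $x_l\to y$ first meet at a gate and coincide afterwards. Number the points so that the paths from $x_1$ and $x_3$ meet last, at a gate $g$. These two paths enter $g$ by edges with labels $i_1\ne i_3$, and all three paths leave $g$ by one edge, with label $w$.

Let $h_{y',b'}$ be positive on the first and third points. By the girth condition, only one undirected path of length at most $4k$ joins $x_1$ and $x_3$. So the paths $x_1\to y'$ and $x_3\to y'$ follow the same routes to $g$, and then leave it together by an edge with some label $w'$. Computing $a_1+a_3$ from each of the two concepts gives
\[
s(i_1,w)+s(i_3,w)=s(i_1,w')+s(i_3,w').
\]
By (a), $w=w'$. Hence $x_2\to y'$, and $s[x_l,y]+s[x_l,y']$ does not depend on $l$. It equals $b+b'$ for $l=1$, so $h_{y',b'}$ is positive on the second point as well. Thus no three points are shattered.

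\emph{Proof of (2).} Let $M$ be the $0/1$ matrix recording which concepts are positive on which of $n$ given points. We claim that
\begin{equation}\label{eq:local}
\hn M=O(\log^{3/2}(2n)).
\end{equation}
By (1) and the Sauer--Shelah lemma, $M$ has at most $2n^2$ distinct rows. The corresponding sign matrix has norm at most $2\hn M+1$. Given \eqref{eq:local}, Lemma~\ref{lem:shatter} with $P=0$ shows that a $\gamma$-shattered set has $\gamma n=O(\log^2(2n))$, which is (2).

To prove \eqref{eq:local}, first consider one gate. Form a bipartite graph with at most $n$ left vertices $(i,a)\in[m]\times\Gamma$ and right vertices $(w,b)\in[q]\times\Gamma$. Join two vertices when $a+b=s(i,w)$, and give that edge the color $(i,w)$. The edges at each vertex have distinct colors.

Suppose a subgraph has minimum degree at least $4\ell$, for an integer $\ell\ge1$. Right degrees are at most $m$, so $4\ell\le m$. From a left vertex of the subgraph there are at least $(4\ell)!/(2\ell)!$ walks of length $2\ell$ with distinct colors. They use at least $\binom{4\ell}{2\ell}\ge4^\ell$ different sets of colors. By (a), different sets lead to different left endpoints, so $4^\ell\le n$.

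It follows that every nonempty subgraph has a vertex of degree at most $d=2\log_2n+3$. Removing such vertices one at a time splits the incidence matrix into two matrices, with at most $d$ ones per row in the first and per column in the second. This \emph{gate matrix} therefore has norm at most $2\sqrt d$.

Now return to $M$. It is block diagonal over $m$, so we may work in one circuit. Each concept has $m^k$ positive points, so $\hn M\le\sqrt{\log_2n}$ if $n>2^{m^k}$. Otherwise, the at most $n\Delta$ vertices reachable from the sources of the $n$ points induce a forest.

For a subforest $W$, let $M_W$ keep only the ones of $M$ whose path lies in $W$. This matrix is block diagonal over the components of $W$. Suppose $W$ is a tree containing the sources of $n'\ge1$ of the points. Choose a centroid $z$, so that each component of $W-z$ contains the sources of at most $n'/2$ points. The matrix $M_W-M_{W-z}$ is supported on the rectangle where $x\to z$ and $z\to y$ inside $W$. On this rectangle it is the indicator of one of two conditions.
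\begin{itemize}
\item If $z$ is a wire, the condition is $a+s[x,z]=b+s[z,y]$. The norm is then at most $1$.
\item If $z$ is a gate, let $x'$ be the wire through which $x$ reaches $z$, with label $i$. Let $y'$ be the wire through which $z$ reaches $y$, with label $w$. The condition is $(a+s[x,x'])+(b+s[y',y])=s(i,w)$. This comes from a gate matrix by deleting and duplicating rows and columns, so the norm is at most $2\sqrt d$.
\end{itemize}
By induction, $\hn{M_W}\le2\sqrt d\,(1+\log_2n')$. This proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
We apply the bipartite metric construction of \cite{ALMW} to the class of Theorem~\ref{thm:binary}. Let $\Z=\X\sqcup(\HH\times\{\pm1\})$. Distinct points on the same side are at distance $2/3$, and
\[
d(x,(h,\epsilon))=\tfrac23+\tfrac13\epsilon h(x).
\]
Every triangle has either three sides of length $2/3$, or one such side and two with lengths in $\{1/3,1\}$. So $d$ is a metric of diameter $1$. The function $\frac12d((h,1),\cdot)-\frac12d((h,-1),\cdot)$ belongs to $\D_\Z$ and equals $h/3$ on $\X$. The non-existence of $\Phi$ and $\Psi$ now follows from Theorem~\ref{thm:binary}(3).

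At least a third of any $\gamma$-shattered set lies in one of $\X$, $\HH\times\{1\}$ and $\HH\times\{-1\}$. Call this part $S$, and let $n=|S|$. The dual class of $\HH$ has VC dimension at most $7$ \cite{Assouad}. So the incidence matrix of any $n$ concepts has $O(n^7)$ distinct columns, and by \eqref{eq:local} its norm is also $O(\log^{3/2}(2n))$.

The matrix $(d(z,z'))_{z\in\Z,\,z'\in S}$ consists of at most three blocks of rows. Each block is a constant plus a bounded multiple of an incidence matrix, its transpose, or an identity matrix padded with zero rows. It thus has $O(n^7)$ distinct rows and norm $O(\log^{3/2}(2n))$. The symmetric convex hull of its rows is $\D_\Z|_S$, so Lemma~\ref{lem:shatter} gives $\gamma n=O(\log^2(2n))$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALMW} Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

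\bibitem{Assouad} P. Assouad. Densit\'e et dimension. \emph{Ann. Inst. Fourier} 33, 1983.

\bibitem{Beauzamy} B. Beauzamy. Op\'erateurs de type Rademacher entre espaces de Banach. \emph{S\'eminaire Maurey--Schwartz} 1975--1976, expos\'es 6--7.

\bibitem{BES} S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{J. Mach. Learn. Res.} 3, 2002.

\bibitem{CP} B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.} 94, 1988.

\bibitem{CMM} M. Charikar, K. Makarychev and Y. Makarychev. Local global tradeoffs in metric embeddings. \emph{SIAM J. Comput.} 39, 2010.

\bibitem{Gluskin} E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.} 64, 1989.

\bibitem{Gurvits} L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. \emph{Theoret. Comput. Sci.} 261, 2001.

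\bibitem{IJN} G. Ivanov, A. Jung and M. Nasz\'odi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.

\bibitem{Lafforgue} V. Lafforgue. Propri\'et\'e (T) renforc\'ee banachique et transformation de Fourier rapide. \emph{J. Topol. Anal.} 1, 2009.

\bibitem{LP} J.-L. Lions and J. Peetre. Sur une classe d'espaces d'interpolation. \emph{Publ. Math. IH\'ES} 19, 1964.

\bibitem{MP} B. Maurey and G. Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.} 58, 1976.

\bibitem{Towers} \emph{Measure hyperfiniteness and lossless expansion.} Preprint, arXiv:2612.23305, 2026.

\bibitem{MS} S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. \emph{Ann. Probab.} 32, 2004.

\bibitem{PisierWH} G. Pisier. Weak Hilbert spaces. \emph{Proc. London Math. Soc.} 56, 1988.

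\bibitem{PisierGT} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 2012.

\bibitem{PX} G. Pisier and Q. Xu. Random series in the real interpolation spaces between the spaces $v_p$. In \emph{Geometrical Aspects of Functional Analysis}, Lecture Notes in Math. 1267, 1987.

\bibitem{RV} M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164, 2006.

\end{thebibliography}
\end{document}
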